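# Optimal Testing of Qualitative Hypotheses under Sequential Design

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** adaptivity, convexity, iterated logarithm, monotonicity, optimal recovery, sequential design, unimodality.

**Abstract.** A function $f$ on $[0,1]^d$ with a known bound is evaluated $n$ times in Gaussian noise, and each design point may depend on the earlier observations. We test a hypothesis about $f$ against Hölder alternatives that are separated from it in supremum norm. The hypothesis may be unimodality, or any convex set of functions that is pointwise closed or consists of continuous functions. We construct one test which, for every Hölder exponent $\beta>0$ and radius $L$, is consistent at any fixed multiple $\lambda>1$ of the distance
$$\omega\,L^{d/(2\beta+d)}\,(2\log\log n/n)^{\beta/(2\beta+d)},$$
where $\omega$ is an optimal recovery constant. For non-positivity, monotonicity, convexity, unimodality and several other hypotheses, no test improves the rate or the constant outside a Lebesgue null set of exponents. If the smoothness is known, no logarithm is needed. For these hypotheses, therefore, sequential design removes the factor $\log n$ of the classical theory, and adaptation acquires an exact price. The main tool is a search procedure whose analysis needs no union bound over locations.

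## 1 Introduction

Let $f$ be an unknown Borel function on $\mathcal X=[0,1]^d$ with $\|f\|_\infty\le B$, where $B>0$ is known. The data are
$$Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
with independent standard Gaussian errors. The design is *sequential*: $X_i$ may depend on the previous observations and on auxiliary random numbers. A test of a hypothesis $H_o$ consists of a design and a decision. It has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ for every such $f$ in $H_o$, smooth or not. The leading examples are
$$\begin{aligned}
H_\le:&\quad f\le 0,\\
H_\uparrow:&\quad f\text{ is non-decreasing in each coordinate},\\
H_c:&\quad f\text{ is convex},\\
H_u:&\quad f\text{ is quasi-concave (unimodal if }d=1).
\end{aligned}$$

For $\beta>0$ let $p$ be the largest integer strictly below $\beta$, and put
$$|g|_\beta:=\max_{|\gamma|=p}\ \sup_{x\ne y}\frac{|\partial^\gamma g(x)-\partial^\gamma g(y)|}{\|x-y\|^{\beta-p}}.$$
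We consider the classes, the distance and the alternatives
$$\begin{aligned}
\mathcal F(\beta,L)&:=\{g:|g|_\beta\le L,\ \|g\|_\infty\le B\},\\
\Delta(g)&:=\inf_{f_o\in H_o}\|g-f_o\|_\infty,\\
H_A(\beta,L,c)&:=\{g\in\mathcal F(\beta,L):\Delta(g)\ge c\}.
\end{aligned}$$
Throughout, $H_o$ contains a bounded function, so that $\Delta$ is finite on bounded functions.

For a fixed uniform design, idealized as white noise, this problem has a long history. Ingster (1993) found the critical rate for the simple hypothesis $f=0$. Lepski and Tsybakov (2000) found the exact constant, and Datta and Sen (2018) extended it to $d>1$. The critical distance is
$$\omega\,L^{d/(2\beta+d)}\Big(\frac{2d}{2\beta+d}\,\frac{\log n}{n}\Big)^{\beta/(2\beta+d)},\tag{1.1}$$
where
$$\omega=\omega(\beta,d):=\sup\{\psi(0):\ \psi:\mathbf R^d\to\mathbf R,\ |\psi|_\beta\le1,\ \|\psi\|_2\le 1\}.$$
Dümbgen and Spokoiny (1998) showed that (1.1) remains the critical distance for $H_\le$ and $H_\uparrow$ when $d=\beta=1$. Their multiscale test attains it without knowing $L$; see also Dümbgen and Spokoiny (2001). They stressed that adaptation is free in supremum norm, whereas it costs an iterated logarithm in integral norms (Spokoiny 1996). Their result on $\Delta$ does not cover convexity, and they left open sharp adaptation to both $\beta$ and $L$.

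Adaptation is free in their setting because a fixed design already pays a factor $\log n$ for not knowing *where* the hypothesis fails. An experimenter who can return to a suspicious place should not have to pay this. We ask which hypotheses allow the factor to be removed, and what adaptation costs once it is gone.

Our upper bounds hold for $H_u$ and for every convex set $H_o$ that is closed in the topology of pointwise convergence or consists of continuous functions. The results are as follows.

1. If $\beta$ and $L$ are known, distance of order $n^{-\beta/(2\beta+d)}$ suffices for any prescribed power below one.
2. One test, which uses neither $\beta$ nor $L$, is consistent at distance $\lambda c_n$ for all $\beta>0$, $L>0$ and $\lambda>1$, where
$$c_n:=\omega\,L^{d/(2\beta+d)}\Big(\frac{2\log\log n}{n}\Big)^{\beta/(2\beta+d)}.\tag{1.2}$$
3. Suppose that $H_o$ contains zero and excludes a pattern of signs in the sense of Section 3. This is the case for the four examples, for supermodularity and for additivity. Then for any sequence of level $\alpha$ tests and almost every $\beta$, the minimal power at distance $\lambda c_n$ with $\lambda<1$ has lower limit at most $\alpha+(1-\alpha)\lambda^{2+d/\beta}$.

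For $d=\beta=1$, the distance $(L\log n/n)^{1/3}$ of Dümbgen and Spokoiny thus becomes $(3L\log\log n/n)^{1/3}$. The same price arises when $\beta$ is known and $L$ ranges over powers of $n$.

Sequential designs do not improve the rate for estimating a Hölder function in mean square (Castro, Willett and Nowak 2005). They do remove logarithms in sparse detection (Haupt, Castro and Nowak 2011) and in selecting the largest of many means (Even-Dar, Mannor and Mansour 2006). Testing $H_\le$ is close to noisy global optimization, for which Wang, Balakrishnan and Singh (2018) give rates under known smoothness. Grill, Valko and Munos (2015) and Bartlett, Gabillon and Valko (2019) adapt to unknown smoothness at the cost of powers of $\log n$; see also Hadiji (2019, Appendix E). Simchowitz et al. (2018) study sequential estimation of a function known to be convex. For a non-sequential design, Armstrong (2015) proved that adaptation costs $\log\log n$ when testing at one given point.

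The difficulty with a general hypothesis is that no location is suspicious by itself. A violation may involve arbitrarily many distant points, so locations cannot be ranked and discarded one at a time. We are not aware of earlier results of type 1–3 for such hypotheses.

The test is defined in Section 2, and its optimality is stated in Section 3. Section 4 treats the search procedure on which it rests. Section 5 collects consequences and open questions, and Section 6 gives the proofs.

## 2 Definition of the test

### 2.1 Witnesses

A *witness of order $k$* is a functional
$$\Phi(g)=F\Big(\int g\,d\mu_1,\dots,\int g\,d\mu_k\Big).$$
Here the $\mu_j$ are signed Borel measures on $\mathcal X$ of total variation one, and $F:\mathbf R^k\to\mathbf R$ is 1-Lipschitz for the maximum norm. The only property of $H_o$ that the test needs is the following.

**(2.1)** There is a countable family $\mathcal W$ of witnesses of a common order $k$ such that $\sup_{\Phi\in\mathcal W}\Phi(g)\le\Delta(g)$ for all bounded Borel $g$, with equality for continuous $g$.

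**Proposition 2.1** **(a)** *Let $H_o$ be convex. If it is closed in the topology of pointwise convergence or consists of continuous functions, then (2.1) holds with $k=1$.*

**(b)** *For $H_\le,H_\uparrow,H_c,H_u$, Condition (2.1) holds with $k\le d+2$ and point masses $\mu_j$.*

Part (a) includes supermodularity, additivity, convexity of any order and smoothness balls. It also includes the continuous solutions of any system of linear differential inequalities.

To *evaluate $\Phi$ with sample size $m$*, draw for each $j$ independent design points $X_1,\dots,X_m$ from $|\mu_j|$ and average the values $(d\mu_j/d|\mu_j|)(X_i)\,Y_i$. Insert the $k$ averages into $F$ and call the result $\widetilde\Phi$. Each summand is a variable bounded by $B$ plus an independent standard Gaussian variable. Hoeffding's lemma therefore gives
$$\mathbb P\{|\widetilde\Phi-\Phi(f)|>y\}\le 2k\exp\Big(-\frac{my^2}{2+2B^2}\Big).\tag{2.2}$$

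### 2.2 The search

Partition $\mathcal X$ into congruent cubes $Q$, called *cells*, and write $\|\cdot\|_Q$ for the supremum norm on $Q$. Fix an integer $p\ge0$. The *nodes* of a cell are the centres of its $(p+1)^d$ congruent subcubes. Let $If$ be the function which, on each cell, interpolates $f$ at the nodes by a polynomial of degree at most $p$ in each variable. A *batch* in $Q$ consists of $N$ observations at each node of $Q$.

The search starts from a bounded Borel function $G_1=g$. Its other inputs are a margin $u$, a tolerance $\eta$, and positive integers $N$ and $J$. Round $t=1,2,\dots$ has three steps.

1. Take the first $\Phi_t\in\mathcal W$ with $\Phi_t(G_t)\ge\sup_{\Phi\in\mathcal W}\Phi(G_t)-\eta$.
2. For each of its measures $\mu_j$, draw a point from $|\mu_j|$. Take one new batch in every cell that contains such a point. On these cells let $G_{t+1}$ interpolate the nodewise averages of all batches taken there during this search. Elsewhere let $G_{t+1}=G_t$.
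3. With probability $1/J$ make an *audit*: evaluate $\Phi_t$ with sample size $JN$. If $\widetilde\Phi_t\ge\Phi_t(G_t)-u-2\eta$, stop and return $\Phi_t$.

### 2.3 Combining bandwidths

For $n\ge16$ put
$$\ell:=\log\log n,\qquad \nu:=3+\lfloor\ell^{1/5}\rfloor,\qquad J:=\lceil\log^2n\rceil,$$
$$\mathcal H:=\{e^{-j/\nu}:j\ge1\}\cap\big[(\log n/n)^{1/d},\,1/\log n\big].$$
A *tuning* is a tuple $(p,R,K,\epsilon,\delta)$. Here $p\ge0$ and $R\ge1$ are integers, $\epsilon,\delta\in(0,1)$ are rational, and $K$ is a polynomial with rational coefficients such that
$$\int_{[-R,R]^d}K(x)\pi(x)\,dx=\pi(0)\quad\text{for all polynomials }\pi\text{ of degree at most }p.\tag{2.3}$$
Let $\|K\|$ be the norm of $K$ in $L^2([-R,R]^d)$. Fix an enumeration of the countably many tunings. The test has three stages.

**Pilot stage.** Divide $\mathcal X$ into $\lfloor(n-2n/\nu)^{1/d}\rfloor^d$ congruent cubes and observe once at each centre.

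**Search stage.** For each of the first $\nu$ tunings, go through $h\in\mathcal H$ in increasing order and run one search for each $h$. Abandon the tuning when it would need more than $n/\nu^2$ new observations in total. The search at bandwidth $h$ uses cells of side $1/\lceil1/(\delta h)\rceil$ and the quantities
$$s_h:=\frac{\|K\|}{(nh^d)^{1/2}},\quad v_h:=(2\ell)^{1/2}s_h,\quad \eta:=\epsilon v_h,\quad u:=(1+3\epsilon)v_h,\quad N:=\lceil\nu/\eta^2\rceil.$$

Its starting function $g$ is defined cell by cell. A cell with centre $x_0$ is *interior* if the window $x_0+h[-R,R]^d$ lies in $\mathcal X$. In that case let $\langle\cdot\rangle$ denote the average over the pilot points in the window, and let $\widehat\pi$ be a least squares polynomial of degree at most $p$ for these data. On the cell put
$$g(x):=\widehat\pi(x)+(2R)^d\Big\langle K\Big(\frac{X_i-x_0}{h}\Big)\big(Y_i-\widehat\pi(X_i)\big)\Big\rangle.\tag{2.4}$$
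On every other cell, $g$ interpolates the averages of one extra batch, which is charged to the tuning.

**Final stage.** Let $\mathcal L$ be the list of all returned witnesses. Evaluate each of them with sample size $m:=\lfloor n/(k\nu\,\#\mathcal L)\rfloor$, and put
$$\underline\Delta:=\max_{\Phi\in\mathcal L}\widetilde\Phi-\Big(\frac{(2+2B^2)\log(2k\,\#\mathcal L/\alpha)}{m}\Big)^{1/2}.$$
Put $\underline\Delta:=0$ if $\mathcal L$ is empty or $m=0$. We reject $H_o$ if $\underline\Delta>0$.

At most $n$ observations are used. By (2.1) and (2.2), applied conditionally on $\mathcal L$,
$$\mathbb P_f\{\underline\Delta\le\Delta(f)\}\ge1-\alpha\quad\text{whenever }\|f\|_\infty\le B.\tag{2.5}$$
In particular, the test has level $\alpha$ for every $n\ge 16$.

## 3 Optimality of the test

To treat an unknown exponent and an unknown radius together, we allow radii
$$L_n=Ln^\theta\qquad\text{with } L>0,\quad -1/2<\theta<\beta/d,$$
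and define $c_n$ by (1.2) with $L_n$ in place of $L$. The usual case is $\theta=0$. The relevant bandwidth is $n^{-a+o(1)}$, where
$$a:=\frac{1+2\theta}{2\beta+d}\in(0,1/d).$$

The lower bounds use one of two conditions. The first says that $H_o$ excludes a pattern of signs whose positions can be moved.

**(3.1)** We have $0\in H_o$. There are signs $\sigma_1,\dots,\sigma_q\in\{-1,1\}$ and random points $T_1,\dots,T_q$, taking values in pairwise disjoint compact subsets of $(0,1)^d$, with these properties:

- (i) Each $T_j$ has a bounded density. For $j'\ne j$, all $z$ and all $r>0$, we have $\mathbb P\{\|T_{j'}-z\|\le r\mid T_j\}\le Cr$.
- (ii) For every cube $x+s[0,1]^d\subset\mathcal X$ and every realization of the points, no $f_o\in H_o$ satisfies $\sigma_jf_o(x+sT_j)>0$ for all $j$.

For $H_\le$ one point with sign $+$ suffices. For $H_\uparrow$, $H_c$ and $H_u$, take points on a line parallel to the first axis, with signs $(+,-)$, $(-,+,-)$ and $(+,-,+)$ respectively. Higher-order convexity on the interval excludes a longer alternating pattern. Supermodularity and additivity exclude an alternating pattern at the corners of an axis-parallel rectangle. In each case (i) holds if the free coordinates are independent and uniform on disjoint closed intervals in $(0,1)$.

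The second condition asks for a test signal in the sense of Dümbgen and Spokoiny (1998, Condition (1.1)).

**(3.2)** We have $0\in H_o$, and the members of $H_o$ are measurable. There is a smooth, compactly supported $\psi\ne0$ such that $\int\psi((x-t)/h)f_o(x)\,dx\le0$ for all bounded $f_o\in H_o$, whenever $\psi((\cdot-t)/h)$ is supported in $\mathcal X$.

This holds for the continuous solutions of $Df\ge0$ in the sense of distributions, where $D\neq0$ is any homogeneous differential operator with constant coefficients. One takes $\psi=-D^*w$ for a smooth bump $w\ge0$.

**Theorem 3.1** **(a)** *Assume (2.1). For all $\beta,L,\theta$ as above and all $\lambda>1$,*
$$\lim_{n\to\infty}\ \inf_{f\in\mathcal F(\beta,L_n)}\mathbb P_f\{\underline\Delta>\Delta(f)-\lambda c_n\}=1.$$
*In particular, the power of the test tends to one uniformly on $H_A(\beta,L_n,\lambda c_n)$.*

**(b)** *Assume (3.1), and let $(\phi_n)$ be any sequence of level $\alpha$ tests with sequential designs. There is a Lebesgue null set $\mathcal N\subset(0,1/d)$ such that, for all $\beta,L,\theta$ with $a\notin\mathcal N$ and all $\lambda\in(0,1)$,*
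$$\liminf_{n\to\infty}\ \inf_{f\in H_A(\beta,L_n,\lambda c_n)}\mathbb E_f\phi_n\ \le\ \alpha+(1-\alpha)\lambda^{2+d/\beta}.$$

**(c)** *If (3.2) is assumed instead of (3.1), then (b) holds with $(C\lambda)^{2+d/\beta}$ in place of $\lambda^{2+d/\beta}$, where $C$ depends only on $\psi,\beta,d$.*

For $\theta=0$ the lower bounds apply to almost every $\beta$. For fixed $\beta$, such as $\beta=1$, they apply to almost every $\theta$. The next theorem shows that an exceptional set is unavoidable, and that the iterated logarithm is due entirely to adaptation.

**Theorem 3.2** *Fix $\beta,L,\theta$ and put $r_n:=L_n^{d/(2\beta+d)}n^{-\beta/(2\beta+d)}$.*

**(a)** *Assume (2.1), and let $\pi<1$. There are $C=C(\beta,d,k,\pi)$ and level $\alpha$ tests $\phi_n$, depending on $\beta$ and $L_n$, such that*
$$\liminf_{n\to\infty}\ \inf_{f\in H_A(\beta,L_n,Cr_n)}\mathbb E_f\phi_n\ \ge\ \pi.$$

**(b)** *Assume (3.1) or (3.2). There is a constant $C$ such that, for all $\lambda>0$ and all level $\alpha$ tests $\phi_n$,*
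$$\limsup_{n\to\infty}\ \inf_{f\in H_A(\beta,L_n,\lambda r_n)}\mathbb E_f\phi_n\ \le\ \alpha+C\lambda^{1+d/(2\beta)}.$$

**Some remarks on the results.**

With a fixed design, the critical value at bandwidth $h$ must exceed the noise at all $h^{-d}$ locations. This leads to Lévy's modulus of continuity. With a sequential design, false alarms are acceptable as long as one can afford to check them. There are about $\log n$ bandwidths, so each may raise alarms on a fraction of about $1/\log n$ of the cube. This leads to the margin $(2\log\log n)^{1/2}s_h$.

The bound in Theorem 3.1 (b) cannot in general be lowered to $\alpha$. For $H_\le$, choose one of $m^d$ congruent subcubes at random and apply our test there with a small level $\alpha'$. In addition, reject with probability $\alpha-\alpha'$ regardless of the data. Rescaling the subcube multiplies $L$ by $m^{-\beta}$. Hence the limiting power is at least $\alpha+(1-\alpha)m^{-d}-\alpha'$ as soon as $\lambda^{2+d/\beta}>m^{-d}$.

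## 4 A search without a union bound

In this section $\mathcal W$ is any countable family of witnesses of order $k$ with $\sup_{\Phi\in\mathcal W}\Phi(0)<\infty$. Call an audit *faulty* if $|\widetilde\Phi_t-\Phi_t(f)|>\eta$. By (2.2), each audit is faulty with conditional probability at most
$$2k\exp\big(-JN\eta^2/(2+2B^2)\big).\tag{4.1}$$
Let $\tau$ be the first round in which the search stops or makes a faulty audit.

**Theorem 4.1** *There are constants $C_0\ge1$ and $C$, depending only on $d,p,k$, such that the following holds. Let $g$ be non-random, and suppose that $\|If-f\|_\infty\le\eta$, $u\ge2\eta$ and $N\eta^2\ge C_0$.*

**(a)** *The expected number of observations up to round $\tau$ is at most $CN\,\mathbb E\tau$, and*
$$\mathbb E\tau\ \le\ 2J+\frac2\eta\sum_Q\big(\|g-f\|_Q-u\big)^+.$$

**(b)** *Let $\Phi^*\in\mathcal W$ have measures $\mu_1^*,\dots,\mu_k^*$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le CN^{-1/2}$ such that, unless the audit in round $\tau$ is faulty,*
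$$\Phi_\tau(f)\ \ge\ \Phi^*(f)-\max_j\int|g-f|\,d|\mu_j^*|-u-5\eta-\xi.$$

The size of $\mathcal W$ plays no role. The accuracy depends only on the error of $g$ under one fixed witness. Errors of $g$ elsewhere affect only the running time, and they do so through a sum rather than a maximum.

**Corollary 4.2** *Let $F:\mathbf R^m\to\mathbf R$ be convex and 1-Lipschitz for the maximum norm, and let $0<\epsilon\le1$. Suppose that coordinates of $\vartheta\in[-1,1]^m$ can be chosen sequentially and observed in standard Gaussian noise. Then $Cm/\epsilon^2$ observations suffice to estimate $F(\vartheta)$ within $\epsilon$ with probability at least $2/3$, where $C$ is universal.*

For $F=\max$ this is the bound of Even-Dar, Mannor and Mansour (2006). Our accounting of overestimates follows the analysis of index policies, in particular Audibert and Bubeck (2009). Kenyon and King (1994) removed a logarithm from the noisy evaluation of Boolean functions with short certificates. For other gains from sequential sampling in linear problems, see Maiti, Xu and Jamieson (2026).

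## 5 Some further developments

### 5.1 Tolerances and unbounded functions

By (2.5), $\underline\Delta$ is a lower confidence bound for the size of the violation, and its validity requires no smoothness. The same experiment therefore tests all hypotheses $\Delta(f)\le t$, $t\ge0$, simultaneously. By Theorem 3.1 (a) it is consistent against Hölder functions with $\Delta(f)\ge t+\lambda c_n$, $\lambda>1$.

The bound $B$ enters only through (2.2). For point masses, (2.2) holds with $B=0$ whatever the size of $f$. So for $H_\le,H_\uparrow,H_c,H_u$ the bound can be dropped from both the hypothesis and the alternative.

### 5.2 Open questions

For hypotheses that satisfy (3.2) but not (3.1), we have determined the adaptive rate but not the constant. Our results count observations only. Step 1 of the search is an optimization problem whose difficulty depends on $H_o$, and the tuning is designed for asymptotic analysis rather than for moderate $n$. It would also be useful to know how few sequential stages suffice.

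## 6 Proofs

**Proof of Proposition 2.1.** The witnesses and $\Delta$ are 1-Lipschitz for the supremum norm, and $C(\mathcal X)$ is separable. Hence any family with the two properties in (2.1) has a countable subfamily with the same properties. We always include the witness $\Phi=0$.

(a) Let $g$ be continuous and $0<r<\Delta(g)$. If $H_o\subset C(\mathcal X)$, separate $H_o$ from the ball of radius $r$ around $g$ in $C(\mathcal X)$. If $H_o$ is pointwise closed, separate it in $\mathbf R^{\mathcal X}$ from the compact convex set $\{g':|g'-g|\le r\}$. In both cases we obtain a signed measure $\mu$ of total variation one, finitely supported in the second case, such that
$$\int g\,d\mu-r\ \ge\ s:=\sup_{f_o\in H_o}\int f_o\,d\mu.$$
The witness $\Phi(g'):=\int g'\,d\mu-s$ satisfies $\Phi\le\Delta$ and $\Phi(g)\ge r$.

(b) For the four hypotheses, use respectively the witnesses
$$g(x),\qquad \frac{g(s)-g(t)}2,\qquad \frac{g(x)-\sum_j\lambda_jg(x_j)}2,\qquad\frac{\min_jg(x_j)-g(x)}2.$$
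Here $s\le t$ coordinatewise, and in the last two cases $x=\sum_{j=0}^d\lambda_jx_j$ is a convex combination. Each witness is non-positive on $H_o$, so it is at most $\Delta$.

For $H_\le$, equality of the supremum with $\Delta$ is clear. In the other cases let $D$ be the supremum at $g$. Consider the largest monotone minorant, the largest convex minorant, or the smallest quasi-concave majorant of $g$. It lies on one side of $g$ and within $2D$ of it; in the last two cases this follows from Carathéodory's theorem. Shifting it by $D$ gives $\Delta(g)\le D$. □

**Proof of Theorem 4.1.** Generate the noise of all possible batches in advance. Let $e_{Q,r}$ be the supremum norm on $Q$ of the interpolated noise after $r$ batches. Then $\mathbb Ee_{Q,r}^4\le C(rN)^{-2}$. If $Q$ has received $r\ge1$ batches before round $t$, then
$$\|G_t-f\|_Q\le\eta+e_{Q,r}.\tag{6.1}$$
Put $W_Q:=\sum_{r\ge1}(e_{Q,r}-\eta)^+$. Since $(x-\eta)^+\le x^4/\eta^3$, we have for large enough $C_0$
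$$\mathbb EW_Q\le C\eta/(N\eta^2)^2\le\eta/(2k).\tag{6.2}$$

(a) Fix an integer $M$ and let $\tau':=\min(\tau,M)$. Call round $t$ *good* if $\Phi_t(f)\ge\Phi_t(G_t)-u-\eta$, and *bad* otherwise. This is determined before the random draws of the round.

If a good round is audited, then the audit is faulty or the search stops. Hence
$$\frac1J\sum_t\mathbb P\{t\le\tau',\ t\text{ is good}\}\le1,$$
and the expected number of good rounds up to $\tau'$ is at most $J$.

Let $S_t$ be the sum of $(\|G_t-f\|_Q-u)^+$ over the distinct cells drawn in round $t$. In a bad round, some measure $\mu_j$ of $\Phi_t$ satisfies $\int|G_t-f|\,d|\mu_j|>u+\eta$. So the conditional mean of $S_t$ is at least $\eta$.

Every drawn cell receives a new batch. Each pair consisting of a cell and a batch count therefore contributes to $\sum_tS_t$ at most once. By (6.1) and $u\ge2\eta$,
$$\sum_{t\le\tau'}S_t\ \le\ D+\sum_Q1\{Q\text{ is drawn by round }\tau'\}\,W_Q,\qquad D:=\sum_Q(\|g-f\|_Q-u)^+.$$
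Whether $Q$ is drawn by round $\tau'$ is decided without looking at its batches, so this event is independent of $W_Q$. At most $k\tau'$ cells are drawn. By (6.2), the expected number of bad rounds up to $\tau'$ is thus at most $D/\eta+\mathbb E\tau'/2$.

It follows that $\mathbb E\tau'\le2J+2D/\eta$, and we let $M\to\infty$. Given the past, a round uses on average at most $k(p+1)^dN+kN$ observations. This proves (a).

(b) Put $e_Q:=\sup_re_{Q,r}$, so that $\mathbb Ee_Q\le(\sum_r\mathbb Ee_{Q,r}^4)^{1/4}\le CN^{-1/2}$. Let $\xi:=\sum_j\sum_Q|\mu_j^*|(Q)\,e_Q$. If the audit in round $\tau$ is not faulty, then the search stops there, and
$$\Phi_\tau(f)\ge\Phi_\tau(G_\tau)-u-3\eta\ge\Phi^*(G_\tau)-u-4\eta.$$
By (6.1), $|G_\tau-f|\le|g-f|+\eta+e_Q$ on each cell $Q$. The Lipschitz property of $\Phi^*$ gives the assertion. □

We record a special case, the *cold start*. Suppose that there are $M$ cells, that $u=2\eta$, and that $g$ comes from one extra batch in every cell. Then (6.1) and (6.2) apply to $g$ as well. Apply Theorem 4.1 conditionally on $g$, with $\Phi^*(f)$ within $\eta$ of the supremum. This gives
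$$\mathbb E\tau\le2J+2M,\qquad \Phi_\tau(f)\ge\sup_{\Phi\in\mathcal W}\Phi(f)-9\eta-\xi,\qquad\mathbb E\xi\le CN^{-1/2},\tag{6.3}$$
where the middle inequality holds unless the last audit is faulty. The expected number of observations, including those for $g$, is at most $CN(J+M)$.

**Proof of Corollary 4.2.** Take $d=k=B=1$, $p=0$ and $m$ cells. Let $f$ be the step function with values $\vartheta_1,\dots,\vartheta_m$, so that $If=f$. The function $F$ is the supremum of countably many affine functions whose slopes have $\ell^1$-norm at most one. These define witnesses supported on the nodes.

Use the cold start with $J=m$, $\eta=\epsilon/11$ and $N=\lceil A/\eta^2\rceil$. Evaluate the returned witness with sample size $N$. The expected number of audits up to $\tau$ is $\mathbb E\tau/J\le4$. By (2.2), (4.1) and (6.3), for a large universal $A$ the following holds with probability at least $5/6$: no audit is faulty, $\xi\le\eta$, and the final evaluation errs by at most $\eta$. The total error is then at most $\epsilon$. By Markov's inequality, stopping after $Cm/\epsilon^2$ observations loses probability at most $1/6$ if $C$ is large. □

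**Proof of Theorem 3.2.** (a) Let $A\ge C_0$. Use the cold start with $J=\lceil\log^2n\rceil$ and cells of side
$$h=1/\lceil(nL_n^2/A^2)^{1/(2\beta+d)}\rceil.$$
Taylor's formula gives $\|If-f\|_\infty\le\eta:=C(\beta,d)L_nh^\beta$. Take $N=\lceil A/\eta^2\rceil$. For large $n$ the expected cost is at most $CNh^{-d}\le Cn/A$. Abort the search after $n/2$ observations, and use the other half for a final stage as in Section 2.3.

At most $n$ audits are made, so by (4.1) the probability of a faulty one tends to zero. The errors of the final stage are $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\eta)$. By (6.3) and Markov's inequality, $\underline\Delta>\Delta(f)-11\eta$ with probability at least $1-CA^{-1/2}-o(1)$. Since $\eta\le CAr_n$, it remains to choose $A$ large.

(b) Choose a smooth $\varphi$ supported in $(0,1)^d$ with $|\varphi|_\beta\le1$. Under (3.1) let it have the excluded signs at one realization of the $T_j$. Under (3.2) let it be a positive multiple of a shifted and rescaled copy of $\psi$.

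Divide $\mathcal X$ into cubes $x+h[0,1]^d$, and put $f_x:=L_nh^\beta\varphi((\cdot-x)/h)$. Then $\Delta(f_x)\ge cL_nh^\beta$ for some $c>0$. Let $1/h$ be the largest integer for which this bound is at least $\lambda r_n$. For large $n$ every $f_x$ belongs to the alternative. The Kullback–Leibler divergence of $\mathbb P_0$ from $\mathbb P_{f_x}$ is $\frac12\mathbb E_0\sum_if_x(X_i)^2$. Its average over the cubes is at most $CnL_n^2h^{2\beta+d}\le C\lambda^{2+d/\beta}$. Pinsker's inequality completes the proof. □

The proof of Theorem 3.1 needs two lemmas. The first is the duality of optimal recovery (cf. Donoho 1994), which we prove in the form required here. For $K$ satisfying (2.3), let
$$b(K):=\sup\Big\{\Big|\int_{[-R,R]^d}K\psi-\psi(0)\Big|:\ \psi:[-R,R]^d\to\mathbf R,\ |\psi|_\beta\le1\Big\}.$$

**Lemma 6.1** *Fix $\beta$ and the corresponding $p$. Then $0<\omega<\infty$, and for every $\epsilon>0$ the following holds.*

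**(a)** *There are an integer $R$ and a rational polynomial $K$ satisfying (2.3) with $b(K)+\|K\|<\omega+\epsilon$.*

**(b)** *There is a compactly supported $\psi$ with $|\psi|_\beta\le1$, $\|\psi\|_2\le1$ and $\psi(0)>\omega-\epsilon$.*

**Proof of Lemma 6.1.** On a unit cube, all derivatives of $\psi$ of order at most $p$ are bounded by $C(|\psi|_\beta+\|\psi\|_2)$. This follows from Taylor's formula and the equivalence of norms on polynomials of degree at most $p$. Hence $\omega<\infty$, and clearly $\omega>0$.

(a) Define $\omega_R$ like $\omega$, but for functions on $[-R,R]^d$. The derivative bounds and the Arzelà–Ascoli theorem show that $\omega_R\downarrow\omega$.

Give pairs $(\psi_1,\psi_2)$ the seminorm $\max(\|\psi_1\|_2,|\psi_2|_\beta)$. On the diagonal, the functional $(\psi,\psi)\mapsto\psi(0)$ has norm $\omega_R$. The Hahn–Banach theorem yields
$$\psi(0)=\int K_0\psi+\Lambda(\psi),\qquad|\Lambda(\psi)|\le b_0|\psi|_\beta,\qquad\|K_0\|+b_0\le\omega_R.$$
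Thus $K_0$ satisfies (2.3), and $b(K_0)\le b_0$.

If $K$ also satisfies (2.3), subtracting the Taylor polynomial of $\psi$ shows that $b(K)\le b(K_0)+C_R\|K-K_0\|$. The projections of $K_0$ onto polynomials of high degree satisfy (2.3) and converge to $K_0$. Finally, (2.3) is a rational linear system in the coefficients, so its rational solutions are dense among its solutions.

(b) Let $\psi$ be nearly extremal for $\omega$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1=\chi(0)$. The derivative bounds and Leibniz's rule give $|\chi(\cdot/R)\psi|_\beta\le1+CR^{-(\beta-p)}$. Divide by this factor and let $R$ be large. □

**Lemma 6.2** *Fix $\beta$, the corresponding $p$, and $R,K,\epsilon$. If $\delta$ is small enough, then for large $n$ the estimator (2.4) satisfies*
$$\|\mathbb Eg-f\|_Q\le(b(K)+\epsilon)|f|_\beta h^\beta,\qquad\mathbb E\|g-\mathbb Eg\|_Q\le Cs_h,$$
$$\mathbb E\big(\|g-\mathbb Eg\|_Q-(1+2\epsilon)v_h\big)^+\le s_h(\log n)^{-1-\epsilon},$$
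*uniformly in $f$, in $h\in\mathcal H$ and in interior cells $Q$.*

**Proof of Lemma 6.2.** Put $U_i:=(X_i-x_0)/h$. For $x\in Q$ put $y:=(x-x_0)/h$, so that $\|y\|_\infty\le\delta$. Let $z(\cdot)$ be the vector of monomials of degree at most $p$, and let $\Gamma:=\langle z(U_i)z(U_i)^\top\rangle$.

The $U_i$ form a regular grid in $[-R,R]^d$. Its mesh tends to zero uniformly in $h\in\mathcal H$, and it has $(2R)^dnh^d(1+o(1))$ points. So $\Gamma$ has a positive definite limit. We can write $g(x)=\langle K_x(U_i)Y_i\rangle$ with
$$K_x:=(2R)^dK+\big(z(y)-(2R)^d\langle K(U_i)z(U_i)\rangle\big)^\top\Gamma^{-1}z.$$
By (2.3), $K_x=(2R)^dK+O(\delta)+o(1)$ uniformly on $[-R,R]^d$. Hence $\operatorname{Var}g(x)\le(1+\epsilon)^2s_h^2$ for small $\delta$ and large $n$.

The estimator reproduces polynomials of degree at most $p$. Write $f(x_0+h\,\cdot)$ as its Taylor polynomial at zero plus $|f|_\beta h^\beta\psi$. The remainders $\psi$ form a bounded equicontinuous family with $|\psi|_\beta\le1$, $\psi(0)=0$ and $|\psi(y)|\le C\delta^\beta$. Therefore
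$$\mathbb Eg(x)-f(x)=|f|_\beta h^\beta\Big(\int K\psi+O(\delta^{\min(\beta,1)})+o(1)\Big),$$
which gives the first bound.

On $Q$, the noise $g-\mathbb Eg$ is a polynomial in $y$ whose coefficients are Gaussian with standard deviations $O(s_h)$. This gives the second bound.

Borell's inequality (van der Vaart and Wellner 1996, Proposition A.2.1) now yields
$$\mathbb P\{\|g-\mathbb Eg\|_Q>(C+t)s_h\}\le2\exp\Big(-\frac{t^2}{2(1+\epsilon)^2}\Big),\qquad t>0.$$
Integrate over $t\ge(1+2\epsilon)(2\ell)^{1/2}-C$. The third bound follows because $(1+2\epsilon)^2/(1+\epsilon)^2>1+\epsilon$. □

From now on, define $h_0$ and $r$ by
$$r=L_nh_0^\beta=\Big(\frac{2\ell}{nh_0^d}\Big)^{1/2}.\tag{6.4}$$
Then $c_n=\omega r$, $h_0=n^{-a+o(1)}$ and $r=n^{-(1-ad)/2+o(1)}$.

**Proof of Theorem 3.1 (a).** By Lemma 6.1 (a) we can choose $R$, $K$ and then $\epsilon$ such that
$$b(K)+\epsilon+(1+10\epsilon)\|K\|<\lambda\omega.\tag{6.5}$$
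Let $h_*$ be the smallest element of $\mathcal H$ with $h_*\ge h_0$. Then $h_*/h_0\to1$. For $h\le h_*$ and large $n$,
$$L_nh^\beta/v_h=(h/h_0)^{\beta+d/2}/\|K\|\le2/\|K\|.\tag{6.6}$$
Choose $\delta$ so small that Lemma 6.2 applies and that, by (6.6),
$$\|If-f\|_\infty\le CL_n(\delta h)^\beta\le\epsilon v_h=\eta\qquad\text{for all }h\le h_*.$$
For large $n$ this tuning is among the first $\nu$, and $N\eta^2\ge\nu\ge C_0$. So Theorem 4.1 applies, conditionally on $g$, to its searches with $h\le h_*$. All bounds below are uniform in $f\in\mathcal F(\beta,L_n)$.

*The search at $h_*$ is completed.* Imagine first that the searches with $h\le h_*$ are run without a budget, each up to its round $\tau$. At bandwidth $h$ there are $O(h^{-d})$ cells, of which $O(h^{1-d})$ are not interior. Moreover, $N\le C\nu nh^d/\ell$.

By Lemma 6.2, (6.1) and (6.6), every cell satisfies $\mathbb E\|g-f\|_Q\le Cv_h$. If $h\le h_0/C_1$ for a large constant $C_1$, then the bias on interior cells is at most $\epsilon v_h$. For such cells Lemma 6.2 gives
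$$\mathbb E(\|g-f\|_Q-u)^+\le v_h(\log n)^{-1-\epsilon}.$$
By Theorem 4.1 (a), the expected cost at bandwidth $h$, including the extra batches, is at most
$$\frac{C\nu n}{\ell}\Big(Jh^d+h+(\log n)^{-1-\epsilon}+1\{h>h_0/C_1\}\Big).$$

There are at most $\nu\log n$ bandwidths. Of these, $O(\nu)$ lie in $(h_0/C_1,h_*]$, and $h_*$ is polynomially small. So the total expected cost is at most $C\nu^2n/\ell$. The cost exceeds the budget $n/\nu^2$ with probability at most $C\nu^4/\ell\to0$.

The actual procedure makes at most $n$ audits. By (4.1), the probability that one of them is faulty tends to zero. Hence, with probability tending to one, the search at $h_*$ returns its witness $\Phi_\tau$ after an audit that is not faulty.

*This witness is accurate.* Let $h=h_*$. By (2.1) we can choose $\Phi^*\in\mathcal W$ with $\Phi^*(f)\ge\Delta(f)-\eta$. Both $s_h$ and $N^{-1/2}$ are $o(r)$. Use Lemma 6.2 on interior cells and (6.1) on the others. Since the $\mu_j^*$ are non-random, we obtain
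$$\max_j\int|g-f|\,d|\mu_j^*|\le(b(K)+\epsilon)L_nh^\beta+\eta+\xi',\qquad\xi'\ge0,\quad\mathbb E\xi'=o(r).$$
Theorem 4.1 (b) and (6.4) now give
$$\begin{aligned}
\Delta(f)-\Phi_\tau(f)&\le(b(K)+\epsilon)L_nh^\beta+u+7\eta+\xi+\xi'\\
&=\big(b(K)+\epsilon+(1+10\epsilon)\|K\|+o_{\mathbb P}(1)\big)\,r.
\end{aligned}$$

Finally, $\#\mathcal L\le\nu^2\log n$. So the evaluation error and the correction term in the final stage are at most $n^{-1/2+o(1)}=o(r)$ with probability tending to one. The assertion follows from (6.5). □

The lower bound rests on the following observation. Whatever the design does, its local intensity forms a martingale across scales, and so it can change appreciably at few scales only. At a typical scale, the design is therefore unable to favour a bump over its surroundings. We combine this with a truncation of likelihood ratios as in Ingster (1993) and Dümbgen and Spokoiny (1998, Lemma 6.1).

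**Proof of Theorem 3.1 (b) and (c).** Randomization can be included in the auxiliary random numbers, so we assume $\phi_n\in\{0,1\}$.

*Step 1: typical scales.* Partition $\mathcal X$ into dyadic cubes $S$ of side $2^{-j}$. On each of them put
$$\rho_j:=\frac{\#\{m\le n:X_m\in S\}}{n|S|}.$$
Let $\Psi_j:=\mathbb E_0\int e^{-\rho_j(x)}\,dx$ for $j\ge0$, and $\Psi_j:=\Psi_0$ for $j<0$. By Jensen's inequality, $\Psi_j$ is non-decreasing in $j$. Its values lie in $[0,1]$. Put
$$w:=\lceil\ell^2\rceil,\qquad i:=\lfloor a\log_2n\rfloor,\qquad\gamma_n(a):=\Psi_{i+w}-\Psi_{i-w}.$$
Telescoping gives $\int_0^{1/d}\gamma_n(a)\,da\le2w/\log_2n$. By Fatou's lemma, for every $a$ outside a null set $\mathcal N$ there is a subsequence along which
$$\gamma_n(a)=O(\ell^2/\log n).\tag{6.7}$$
Fix $\beta,L,\theta$ with $a\notin\mathcal N$, and let $n$ run through this subsequence.

*Step 2: the prior.* Let $\psi\ne0$ be compactly supported with $|\psi|_\beta\le1$. Let $s>0$ be such that
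$$\kappa:=s^{2\beta+d}\|\psi\|_2^2<1.$$
Put $h:=sh_0$ and $\psi_t:=L_nh^\beta\psi((\cdot-t)/h)$. By (6.4), $n\|\psi_t\|_2^2=2\kappa\ell$. With $\bar h:=2^{-(i-w)}$ we have
$$h/\bar h\le C\ell\,2^{-w},\qquad 2^{-(i+w)}/h\to0.\tag{6.8}$$

Let $\sigma_j$ and $T_j$ be as in (3.1). Property (ii) is not used before Step 6. Choose a dyadic cube $S=x+\bar h[0,1]^d$ uniformly at random, put $t_j:=x+\bar hT_j$, and let
$$f_{\mathbf t}:=\sum_{j=1}^q\sigma_j\psi_{t_j}.$$
For large $n$, bumps with different indices lie in fixed regions of $S$ whose distances from each other and from the boundary of $S$ are at least $c\bar h$. The derivatives of order $p$ of a bump are $O(L_nh^{\beta-p})$, and $\bar h/h\to\infty$. Hence $|f_{\mathbf t}|_\beta\le L_n$. Since also $\|f_{\mathbf t}\|_\infty\to0$, we have $f_{\mathbf t}\in\mathcal F(\beta,L_n)$.

Write $\mathbf E$ for the average over $(T_j)$ with $S$ fixed, and $\operatorname{ave}_S$ for the average over $S$. We shall show that
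$$\limsup_n\ \operatorname{ave}_S\mathbf E\,\mathbb E_{f_{\mathbf t}}\phi_n\ \le\ \alpha+(1-\alpha)\kappa.\tag{6.9}$$

*Step 3: stopped likelihood ratios.* Fix $\epsilon>0$ with $y_0:=(1-3\epsilon)/\kappa>1$. Say that $t$ is *exposed* if
$$\sum_{m\le n}\psi_t(X_m)^2>2(1-\epsilon)\ell.$$
Define
$$\vartheta_{jm}:=\sigma_j\psi_{t_j}(X_m)\,1\Big\{\sum_{m'\le m}\psi_{t_j}(X_{m'})^2\le2(1-\epsilon)\ell\Big\},\qquad Z_j:=\exp\sum_{m\le n}\big(\vartheta_{jm}Y_m-\vartheta_{jm}^2/2\big).$$
Each $\vartheta_{jm}$ is known before $Y_m$ is observed. So any product of such variables $Z_j$, for bumps with disjoint supports, is the final value of an exponential martingale and has mean one under $\mathbb P_0$. Comparing its powers with exponential martingales gives
$$\mathbb E_0Z_j^v\le e^{v(v-1)(1-\epsilon)\ell}\quad(v\ge1),\qquad\mathbb E_0\prod_{j\in A}Z_j^2\le e^{2q\ell}\quad(A\subset\{1,\dots,q\}).\tag{6.10}$$

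Let $Z:=\prod_jZ_j$. If no $t_j$ is exposed, then $Z=d\mathbb P_{f_{\mathbf t}}/d\mathbb P_0$. Since $\mathbb E_0Z=1$, passing to complements gives
$$\mathbb E_{f_{\mathbf t}}\phi_n\le\mathbb E_0\,Z\,1\{\phi_n=1\text{ or some }t_j\text{ is exposed}\}.$$
Let $\rho_S$ be the value of $\rho_{i-w}$ on $S$, and put
$$E_0:=\{\phi_n=1\text{ or }\rho_S>y_0\},\qquad E_j:=\{t_j\text{ is exposed and }\rho_S\le y_0\}.$$
Then
$$\mathbb E_{f_{\mathbf t}}\phi_n\le\mathbb E_0Z1_{E_0}+\sum_{j=1}^q\mathbb E_0Z1_{E_j}.\tag{6.11}$$

*Step 4: averaging within $S$.* Take two independent configurations in $S$, with products $Z$ and $Z'$. If all their supports are disjoint, then $\mathbb E_0ZZ'=1$. Otherwise $\mathbb E_0ZZ'\le e^{2q\ell}$, by (6.10) and the Cauchy–Schwarz inequality. By (3.1) (i), the second case has probability at most $Ch/\bar h$. Therefore
$$\mathbb E_0(\mathbf EZ-1)^2\le\zeta^2:=Ce^{2q\ell}h/\bar h.$$
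The same argument, applied conditionally on $t_j$, gives the same bound for $\mathbf E(\prod_{j'\ne j}Z_{j'}\mid t_j)$ in place of $\mathbf EZ$. By (6.8), $e^\ell\zeta\to0$.

The event $E_0$ does not depend on the configuration, and $E_j$ depends on it only through $t_j$. Also $\mathbb E_0Z_j^2\le e^{2\ell}$. So (6.11) and the Cauchy–Schwarz inequality give
$$\mathbf E\,\mathbb E_{f_{\mathbf t}}\phi_n\le\mathbb P_0(E_0)+\sum_{j=1}^q\mathbf E\,\mathbb E_0Z_j1_{E_j}+o(1),\tag{6.12}$$
uniformly in $S$. Split according to whether $Z_j$ exceeds $e^{(1-\epsilon/2)\ell}$, and use (6.10) with $v=1+\epsilon/2$. This yields
$$\mathbb E_0Z_j1_{E_j}\le(\log n)^{1-\epsilon/2}\,\mathbb P_0(E_j)+e^{-\epsilon^3\ell/4}.\tag{6.13}$$

*Step 5: the events $E_j$ are rare.* Put
$$M(x):=\sup\{\psi_0(x+z)^2:\|z\|_\infty\le2^{-(i+w)}\},\qquad\bar M:=M\Big/\int M.$$
By (6.8) and uniform continuity, $n\int M=2\kappa\ell(1+o(1))$. For every realized design,
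$$\sum_m\psi_t(X_m)^2\le n\int M(x-t)\rho_{i+w}(x)\,dx.$$
Thus, for large $n$, the event $E_j$ implies
$$\int\bar M(x-t_j)\rho_{i+w}(x)\,dx\ge y_0+\epsilon/\kappa\qquad\text{and}\qquad\rho_S\le y_0.$$

The function $V(y,y'):=e^{-y}-e^{-y'}+e^{-y'}(y-y')$ is non-negative and convex in $y$. It is bounded away from zero on the set where $y\ge y_0+\epsilon/\kappa$ and $0\le y'\le y_0$. Jensen's inequality gives
$$1_{E_j}\le C\int\bar M(x-t_j)\,V(\rho_{i+w}(x),\rho_S)\,dx.$$
The integrand vanishes outside $S$, and $t_j$ has density at most $C/|S|$. Moreover, $\rho_S$ is the mean of $\rho_{i+w}$ on $S$. Consequently
$$\mathbf E1_{E_j}\le\frac C{|S|}\int_SV(\rho_{i+w},\rho_S)=\frac C{|S|}\int_S\big(e^{-\rho_{i+w}}-e^{-\rho_{i-w}}\big).$$
Taking expectations and averaging over $S$, we get
$$\operatorname{ave}_S\mathbf E\,\mathbb P_0(E_j)\le C\gamma_n(a).$$
By (6.7) and (6.13), the sum in (6.12), averaged over $S$, tends to zero.

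For every realized design, the fraction of cubes with $\rho_S>y_0$ is at most $1/y_0$. Since $\mathbb E_0\phi_n\le\alpha$ and $y_0>1$,
$$\operatorname{ave}_S\mathbb P_0(E_0)\le\mathbb E_0\big(\phi_n+(1-\phi_n)/y_0\big)\le\alpha+(1-\alpha)/y_0.$$
Letting $\epsilon\downarrow0$ proves (6.9).

*Step 6: choice of the bump.* For (b), take $\psi$ from Lemma 6.1 (b) and define $s$ by $s^\beta\psi(0)=\lambda\omega$. Then $\sigma_jf_{\mathbf t}(t_j)=\lambda c_n$ for all $j$. By (3.1) (ii), $\Delta(f_{\mathbf t})\ge\lambda c_n$. Moreover,
$$\kappa\le(\lambda\omega/\psi(0))^{2+d/\beta}.$$
Apply (6.9) and let $\psi(0)\uparrow\omega$.

For (c), take $q=1$, $\sigma_1=1$, and $T_1$ uniform on $[1/3,2/3]^d$. Take $\psi$ from (3.2), normalized so that $|\psi|_\beta=1$. For bounded $f_o\in H_o$,
$$\|\psi_t\|_2^2\le\int\psi_t(\psi_t-f_o)\le\|\psi_t\|_1\|\psi_t-f_o\|_\infty.$$
Hence $\Delta(\psi_t)\ge s^\beta r\|\psi\|_2^2/\|\psi\|_1$. Choose $s$ so that this bound equals $\lambda c_n$. Then $\kappa=(C\lambda)^{2+d/\beta}$. If $\kappa<1$, apply (6.9); otherwise there is nothing to prove. □
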